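# Exact Bounds on the Pareto Gap of Methods Based on Averaged Resolvents

Claude

*Autonomous unpublished manuscript*

We study how well a convex multiobjective problem can be solved from the weighted average of the resolvents of its objectives. Suppose that this average is known everywhere for finitely many parameters, the least being $r$, and that the weighted sum of the objectives is coercive. The best Pareto gap that can be guaranteed, uniformly in the dimension and the number of objectives, is exactly $rG^2/4$ for $G$-Lipschitz objectives. We also find the exact value for objectives with Lipschitz gradients. In contrast, in finite dimensions any bounded infinite set of parameters determines a Pareto optimal point. As an application, we show that an iteration of Wang, Cho, and Qin can miss the Pareto set, but has the best worst-case gap among all methods using the same information, already for two objectives.

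## 1. Introduction

Consider convex lower semicontinuous functions $h_1,\dots,h_m:C\to\mathbb R$, where $C\neq\emptyset$ is a closed convex set in a real Hilbert space $H$. A point of $C$ is *Pareto optimal* if no other point lowers one objective without raising another. The *Pareto gap* of $x\in C$ is

$$\operatorname{gap}(x)=\sup_{x'\in C}\ \min_{i}\ \bigl(h_i(x)-h_i(x')\bigr). \tag{1.1}$$

It vanishes exactly at the weakly Pareto optimal points [1]. Fix weights $\gamma_i>0$ with sum $1$ and put $F=\sum_i\gamma_ih_i$. Minimizers of $F$ are Pareto optimal, and $\operatorname{gap}(x)\le F(x)-\inf F$.

For $s>0$, the Moreau envelope of an objective $h$ is

$$E_sh(x)=\min_{u\in C}\Bigl\{h(u)+\frac{\|x-u\|^2}{2s}\Bigr\},\qquad x\in H. \tag{1.2}$$

The minimizer $J_s^hx$ is the resolvent of the equilibrium bifunction $(u,y)\mapsto h(y)-h(u)$. We write

$$F_s=\sum_i\gamma_iE_sh_i,\qquad Z_s=\sum_i\gamma_iJ_s^{h_i}=I-s\nabla F_s. \tag{1.3}$$

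In 2010, Wang, Cho, and Qin [2] applied their theorem on equilibrium problems to multiobjective optimization. Their iteration has the form

$$x_{n+1}=(1-\theta_n)x_n+\theta_n(1-\lambda_n\mu)Z_rx_n, \tag{1.4}$$

with $\lambda_n\to0$ and $\theta_n$ bounded away from $0$. (They allow a separate parameter for each objective, which amounts to rescaling the objectives.) Their proof needs a common minimizer of the $h_i$. Without one, a limit of (1.4) is a fixed point of $Z_r$. This mapping is the resolvent of a single function $\bar h$, the proximal average, defined by $E_r\bar h=F_r$ [3]. The standard estimate for $\bar h$ is due to Yu.

**Theorem 1.1** (see [4]). *If $C=\mathbb R^d$ and each $h_i$ is $G_i$-Lipschitz, then $0\le F-\bar h\le\frac r2\sum_i\gamma_iG_i^2$.*

For $G$-Lipschitz objectives, this bounds the gap of a fixed point by $rG^2/2$. The same fixed points occur in federated optimization. Pathak and Wainwright [5] showed that they need not minimize $F$, and Charles and Konečný [6] estimated errors of this kind for quadratics. Decreasing $r$ reduces the error but slows the iteration. Another remedy is to extrapolate from several parameters, which succeeds for related methods under polyhedral or higher-order smoothness assumptions (see, e.g., [7, 8]).

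Those results concern particular algorithms. Here we consider all of them at once. For a nonempty set $R\subset(0,\infty)$, an *$R$-method* is any rule that selects a point given the space, the weights, and the entire functions $F_s$, $s\in R$. This includes the limit of every algorithm that sees the objectives only through the mappings $Z_s$, $s\in R$.

We use two classes of problems. In both, $C=\mathbb R^d$, the numbers $d$ and $m$ and the weights are arbitrary, and $F$ is coercive, that is, $F(x)\to\infty$ as $\|x\|\to\infty$.

- $\mathcal L(G)$: every $h_i$ is $G$-Lipschitz.
- $\mathcal S(L,\zeta)$: every $\nabla h_i$ is $L$-Lipschitz, and $\sum_i\gamma_i\|\nabla h_i(x^*)\|^2\le\zeta^2$ at every minimizer $x^*$ of $F$.

Let $\operatorname{Err}(R,\mathcal C)$ be the infimum, over all $R$-methods, of the worst gap of the selected point on the class $\mathcal C$. We prove that, for every finite $R$ with $r=\min R$,

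$$\operatorname{Err}(R,\mathcal L(G))=\frac{rG^2}{4},\qquad \operatorname{Err}(R,\mathcal S(L,\zeta))=\frac{Lr^2\zeta^2}{2}, \tag{1.5}$$

whereas both quantities are $0$ for every bounded infinite $R$. Thus, on these classes, finitely many parameters are worth no more than the smallest one. Infinitely many in a bounded interval determine a solution, even if they stay far from $0$.

The upper bounds in (1.5) are elementary. The main contributions are the matching lower bounds and the uniqueness result for infinite $R$. The closest analogue known to us is in tomography, where infinitely many X-ray directions determine a compactly supported planar density and finitely many do not [9].

## 2. Preliminaries

We write $f\vee g$ and $f\wedge g$ for the pointwise maximum and minimum, put $a_+=a\vee0$, and set $E_0f=f$. The following facts are standard (see [10]).

The envelope preserves order, acts separately on sums of functions of separate variables, and satisfies $E_sE_\sigma=E_{s+\sigma}$. The gradient of $E_sf$ is $(1/s)$-Lipschitz. As $s\downarrow0$, $E_sf$ increases to $f$, extended by $+\infty$ outside $C$. If $f$ is convex and $K$-Lipschitz on $H$, then so is $E_sf$, and

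$$E_sf\ge f-\frac{sK^2}{2},\qquad \|x-J_s^fx\|\le sK. \tag{2.1}$$

If $g(x)=f(x-a)+\langle c,x\rangle$, completing the square gives

$$E_sg(x)=E_sf(x-a-sc)+\langle c,x\rangle-\frac s2\|c\|^2. \tag{2.2}$$

A nonnegative function $\phi$ on $H$ with $L$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2L\phi$.

The functions $f$ and $E_sf$ have the same recession function, since their conjugates have the same domain. Hence $F_s$ is coercive for every problem in our two classes, and $Z_s$ has a fixed point.

**Lemma 2.1** (Minty; see [10]). *Let $A$ be maximal monotone on $H$ and let $s>0$. Every $x\in H$ has a unique representation $x=u+sg$ with $g\in Au$. The mappings $(I+sA)^{-1}$ and $I-(I+sA)^{-1}$ are nonexpansive.*

**Lemma 2.2** (see [11]). *If $f$, $g$, and $f\wedge g$ are finite convex functions on $\mathbb R^d$, then*

$$E_s(f\vee g)+E_s(f\wedge g)=E_sf+E_sg. \tag{2.3}$$

*Proof.* Clearly $E_s(f\wedge g)=E_sf\wedge E_sg$. Fix $x$, add $\|x-\cdot\|^2/(2s)$ to $f$ and $g$, and let $a$ be the larger of the two minimum values. The two sublevel sets at height $a$ are nonempty and closed. Their union is convex, so they intersect. Hence $E_s(f\vee g)(x)=a=E_sf(x)\vee E_sg(x)$. □

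The next lemma converts a decrease of $F$ into a decrease of every objective. It uses the familiar device of side payments.

**Lemma 2.3.** *Let $m\ge1$ and $0<\delta\le K$. There are $2\delta$-Lipschitz convex functions $q_1,\dots,q_m$ on $\mathbb R^m$, with $\delta$-Lipschitz gradients and coercive mean, that have the following property. If $h_1,\dots,h_m$ are $K$-Lipschitz convex functions on $\mathbb R^d$ with mean $F$, then the objectives $h_i(x)+q_i(w)$ satisfy*

$$\operatorname{gap}(x,w)\ge F(x)-F(x')-\delta\|x-x'\|,\qquad\forall x,x',w. \tag{2.4}$$

*Proof.* Let $\bar w$ denote the mean of the coordinates of $w$, and put

$$q_i(w)=\delta(w_i-\bar w)+\frac{\delta^2}{K\sqrt m}\sqrt{1+\|w\|^2}.$$

Only (2.4) needs proof. Let $a_i=h_i(x)-h_i(x')$, so that $\|a\|\le K\sqrt m\,\|x-x'\|$. Moving from $(x,w)$ to $(x',w+a/\delta)$ lowers the $i$th objective by at least $a_i-(a_i-\bar a)-\delta\|x-x'\|$. Since $\bar a=F(x)-F(x')$, this proves (2.4). □

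## 3. Main Results

We begin with the upper bounds.

**Lemma 3.1.** *Let $x=Z_rx$.*

(1) *If each $h_i$ is $G_i$-Lipschitz on $C$, then $F(x)-\inf F\le\frac r4\sum_i\gamma_iG_i^2$.*

(2) *If $C=H$, each $\nabla h_i$ is $L$-Lipschitz, and $x^*$ minimizes $F$, then*
$$F(x)-\inf F\le\frac{Lr^2}{2}\sum_i\gamma_i\|\nabla h_i(x^*)\|^2.$$

*Proof.* Put $u_i=J_r^{h_i}x$ and $g_i=(x-u_i)/r$. Then $x\in C$ and $\sum_i\gamma_ig_i=0$. Averaging the inequalities $h_i(x')\ge h_i(u_i)+\langle g_i,x'-u_i\rangle$, valid for $x'\in C$, gives

$$\inf F\ge\sum_i\gamma_i\bigl(h_i(u_i)+r\|g_i\|^2\bigr). \tag{3.1}$$

In case (1), $h_i(x)\le h_i(u_i)+rG_i\|g_i\|$. The claim follows because $G_i\|g_i\|-\|g_i\|^2\le G_i^2/4$.

In case (2), $g_i=\nabla h_i(u_i)$, so

$$h_i(x)\le h_i(u_i)+r\|g_i\|^2+\frac{Lr^2}{2}\|g_i\|^2. \tag{3.2}$$

With $g_i^*=\nabla h_i(x^*)$ we have $\sum_i\gamma_ig_i^*=0$, and monotonicity yields

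$$0\le\sum_i\gamma_i\langle g_i-g_i^*,u_i-x^*\rangle=-r\sum_i\gamma_i\langle g_i-g_i^*,g_i\rangle.$$

By the Cauchy–Schwarz inequality, $\sum_i\gamma_i\|g_i\|^2\le\sum_i\gamma_i\|g_i^*\|^2$. Now combine (3.1) and (3.2). □

For the lower bounds we build $N$ problems with different solutions and identical data. Each has $n$ principal objectives. Further objectives, of total weight $O(1/n)$, cancel exactly the differences between the data.

Fix a finite set $R$ with $r=\min R$, an integer $N\ge1$, and positive numbers $v,\Delta,p,\kappa$ such that

$$p+3r\Delta\kappa<rv. \tag{3.3}$$

Put

$$\eta=\frac{rv-p}{3},\qquad \xi=\frac{\eta/r-\Delta\kappa}{1+1/\eta+1/\kappa}\in(0,v),\qquad K=v+\Delta+3\Delta\kappa. \tag{3.4}$$

For $n\ge2$, write points of $X=\mathbb R^n\times\mathbb R^N$ as $x=(t,y)$, and let $e_l$ be the unit vector of the coordinate $t_l$. Define

$$\Sigma=\Bigl\{y\ge0:\sum_jy_j\le\frac p\kappa\Bigr\},\qquad D(y)=2\kappa\operatorname{dist}(y,\Sigma),\qquad \varrho_l(t)=\sqrt{\|t\|^2-t_l^2}.$$

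Note that $D(y)+\kappa y_j\ge0$ for all $y$ and $j$. For $l\le n$, $j\le N$, and $\alpha,\beta\ge0$, put

$$\begin{aligned}
b_l^\beta&=(v-\beta)t_l+\Delta(\kappa\varrho_l+D),\\
\chi_{lj}&=t_l+p-\kappa\varrho_l-D-\kappa y_j,\\
f_{lj}^{\alpha\beta}&=b_l^\beta+\Delta(\chi_{lj}-\alpha)_+=b_l^\beta\vee\bigl((v+\Delta-\beta)t_l+\Delta(p-\alpha-\kappa y_j)\bigr),\\
Q&=\Delta(\kappa\|t\|+D)+\xi(1+\|t\|).
\end{aligned} \tag{3.5}$$

The functions $b_l^\beta$, $f_{lj}^{\alpha\beta}$, and $Q$ are convex, and they are $K$-Lipschitz when $\beta\le v$. We omit the superscripts when $\alpha=\beta=0$.

For a convex function $f$ on $X$, let $[f]$ be the function $(x,s)\mapsto E_sf(x)$ on $X\times R$. Call a pair $(\alpha,\beta)$ *terminal* if $\alpha\ge p+\eta$ and $0\le\beta\le v-\eta/r$. The alternating sum in the next proof is the classical switching construction of tomography [12].

**Lemma 3.2.** *There are finitely many terminal pairs $(\alpha,\beta)$ and integers $k_{\alpha\beta}$, all independent of $n,l,j$, such that*

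$$[f_{lj}]-[b_l]=\sum_{(\alpha,\beta)}k_{\alpha\beta}\Bigl([f_{lj}^{\alpha\beta}\vee Q]-[b_l^\beta\vee Q]\Bigr). \tag{3.6}$$

*Proof.* Let $\nu(\alpha,\beta)=[f_{lj}^{\alpha\beta}]-[b_l^\beta]$. The operation $f\mapsto f(\cdot-\alpha e_l)-\beta t_l+v\alpha$ sends $f_{lj}$ to $f_{lj}^{\alpha\beta}$ and $b_l$ to $b_l^\beta$. By (2.2),

$$\nu(\alpha,\beta)(x,s)=\nu(0,0)\bigl(x-(\alpha-s\beta)e_l,\,s\bigr). \tag{3.7}$$

Put $\tau=\eta/\sum_{\rho\in R}\rho$. Then

$$\sum_{S\subset R}(-1)^{|S|}\,\nu\Bigl(\alpha+\tau\sum_{\rho\in S}\rho,\ \beta+\tau|S|\Bigr)=0. \tag{3.8}$$

Indeed, at a given $s\in R$, the terms indexed by $S\not\ni s$ and by $S\cup\{s\}$ cancel by (3.7).

Start from $\nu(0,0)$. Whenever a term $\nu(\alpha,\beta)$ has $\alpha<p+\eta$, use (3.8) to express it through the terms with $S\ne\emptyset$. Each replacement increases $\alpha$ by an amount in $[\tau r,\eta]$ and preserves the inequality $r\beta\le\alpha$. After finitely many rounds, every term satisfies $p+\eta\le\alpha\le p+2\eta$, and hence $\beta\le(p+2\eta)/r=v-\eta/r$. Thus $\nu(0,0)=\sum k_{\alpha\beta}\nu(\alpha,\beta)$ over terminal pairs, and the procedure does not involve $n,l,j$.

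Now fix a terminal pair. Wherever $f_{lj}^{\alpha\beta}>b_l^\beta$, we have $\chi_{lj}>\alpha$, and so $t_l>\eta+\kappa\varrho_l$. At such a point, $\|t\|\le t_l+\varrho_l$ gives

$$b_l^\beta-Q\ge\Bigl(\frac\eta r-\Delta\kappa\Bigr)t_l-\xi\Bigl(\frac1\eta+1+\frac1\kappa\Bigr)t_l=0.$$

Therefore $f_{lj}^{\alpha\beta}\wedge(b_l^\beta\vee Q)=b_l^\beta$ everywhere. Lemma 2.2 now gives $\nu(\alpha,\beta)=[f_{lj}^{\alpha\beta}\vee Q]-[b_l^\beta\vee Q]$. □

Summing (3.6) over $l$ produces coefficients of total size proportional to $n$. We reduce this to a constant by a form of the symmetrization argument for Boolean functions [13].

**Lemma 3.3.** *There is a constant $M$, independent of $n$, such that for each $j$,*

$$\sum_{l=1}^n\bigl([f_{lj}]-[b_l]\bigr)=\sum_gc_g[g], \tag{3.9}$$

*where $g$ runs over finitely many $K$-Lipschitz convex functions, the $c_g$ are rational, $\sum_gc_g=0$, and $\sum_g|c_g|\le M$.*

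*Proof.* Fix a terminal pair. Let either $\psi_l=f_{lj}^{\alpha\beta}$ for all $l$, or $\psi_l=b_l^\beta$ for all $l$. By Lemma 3.2, it suffices to represent $\sum_l([\psi_l\vee Q]-[Q])$ in the required form. For $S\subset\{1,\dots,n\}$, put

$$\Psi_S=Q\vee\max_{l\in S}\psi_l,\qquad \Psi_\emptyset=Q.$$

These functions are convex and $K$-Lipschitz. By (3.5), each is nondecreasing in every coordinate $t_l$ on the region $t_l\ge0$. Also, $\chi_{lj}-\alpha\le t_l$, so

$$\psi_l-Q\le(v+\Delta)(t_l)_+-\xi(1+\|t\|). \tag{3.10}$$

Fix $x=(t,y)$ and $s\in R$, and set

$$c=\frac{\xi}{(v+\Delta)(1+K\max R)},\qquad I(x)=\{l:t_l\ge c(1+\|t\|)\}.$$

Then $|I(x)|\le q:=\lceil c^{-2}\rceil$. We claim that

$$E_s\Psi_S(x)=E_s\Psi_{S\cap I(x)}(x),\qquad\forall S. \tag{3.11}$$

Let $u=(t',y')=J_s^{\Psi_S}x$, and suppose that $\psi_l(u)\ge Q(u)$. By (3.10),

$$t_l'\ge\frac{\xi(1+\|t'\|)}{v+\Delta}>0.$$

We must have $t_l\ge t_l'$. Otherwise a small decrease of $t_l'$ would bring $u$ closer to $x$ without increasing $\Psi_S$. By (2.1), $1+\|t\|\le(1+sK)(1+\|t'\|)$. These three inequalities show that $l\in I(x)$.

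Consequently $\psi_l<Q$ near $u$ for every $l\notin I(x)$, so $\Psi_S=\Psi_{S\cap I(x)}$ near $u$. Thus $u$ is a local minimizer in the definition of $E_s\Psi_{S\cap I(x)}(x)$. By convexity it is a global one, which proves (3.11).

Consider the polynomial

$$P(\theta)=\sum_S\theta^{|S|}(1-\theta)^{n-|S|}[\Psi_S].$$

For $\theta\in[0,1]$, it is the expectation of $[\Psi_S]$ when each index belongs to $S$ independently with probability $\theta$. By (3.11), its value at each $(x,s)$ has degree at most $q$ in $\theta$. Lagrange interpolation therefore gives

$$\sum_l\bigl([\psi_l\vee Q]-[Q]\bigr)=P'(0)=\sum_{i=0}^qa_iP(i/q), \tag{3.12}$$

where the $a_i$ are rational, depend only on $q$, and have sum $0$. Each $P(i/q)$ is a rational convex combination of the $[\Psi_S]$. Since $q$ is independent of $n$, the lemma follows. □

**Lemma 3.4.** *Let $R$ be finite with $r=\min R$, and let $\sigma\ge0$ and $v,\lambda,\varepsilon>0$. There are finitely many problems, indexed by $j=1,\dots,N$, on one Euclidean space, with the same number of equally weighted objectives and the same functions $F_s$ for $s\in R$, such that:*

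(1) *each belongs to $\mathcal L(v+\lambda+\varepsilon)$;*

(2) *if $\sigma>0$, each belongs to $\mathcal S(1/\sigma,v+\varepsilon)$;*

(3) *at every point, their gaps satisfy*
$$\frac1N\sum_{j=1}^N\operatorname{gap}_j\ge rv\lambda-\frac{\sigma\lambda^2}{2}-\varepsilon.$$

*Proof.* We use the preceding construction with $R+\sigma$ in place of $R$.

*Step 1: parameters.* Put $\Delta=\lambda+\varepsilon/4$. Choose $p<(r+\sigma)v$ close to $(r+\sigma)v$, then $N\ge\lambda^2/(\Delta-\lambda)^2$ large, and then $\kappa$ small. We can arrange that (3.3) holds with $r+\sigma$ in place of $r$, that $K\le v+\lambda+\varepsilon/2$, and that

$$\Gamma:=\lambda p\Bigl(1-\frac1N\Bigr)-\frac\sigma2\bigl((v+\lambda+3\Delta\kappa)^2-v^2\bigr)>rv\lambda-\frac{\sigma\lambda^2}{2}-\varepsilon. \tag{3.13}$$

From now on only $n$ varies, and it will be taken large.

*Step 2: identical data.* Split the right side of (3.9) according to the signs of the coefficients, as $U_j-V_j$. The combinations $U_j$ and $V_j$ have the same sum of coefficients, which is at most $M$. For every $j$,

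$$\sum_l[f_{lj}]+V_j+\sum_{j'\ne j}U_{j'}=\sum_l[b_l]+\sum_{j'}U_{j'}. \tag{3.14}$$

The right side does not depend on $j$. Neither does the sum of the coefficients on the left.

Multiply by a common denominator, list the functions on the left with the resulting multiplicities, and replace each function $g$ by $E_\sigma g$. We obtain $N$ problems on $X$ with the same number of equally weighted $K$-Lipschitz objectives. Since $E_sE_\sigma=E_{s+\sigma}$, they have the same $F_s$ for $s\in R$. The objectives coming from $V_j$ and the $U_{j'}$ have total weight $\omega\le NM/n$.

*Step 3: the weighted sums.* Put

$$\phi_{lj}=E_\sigma f_{lj}-vt_l+\frac{\sigma v^2}{2},\qquad \Phi_j=\frac1n\sum_l\phi_{lj},\qquad \delta=\frac v{\sqrt n}+\omega K.$$

If $F^j$ is the mean of the objectives of problem $j$, then

$$F^j-(1-\omega)\Phi_j\ \text{ is $\delta$-Lipschitz}, \tag{3.15}$$

and $\omega,\delta\to0$ as $n\to\infty$.

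Since $f_{lj}\ge vt_l$, we have $\phi_{lj}\ge0$. Let $x^j$ be the point whose only nonzero coordinate is $y_j=p/\kappa$. Then $f_{lj}(x^j-\sigma ve_l)=-\sigma v^2$, so $\phi_{lj}(x^j)=0$.

Put $\ell(x)=\|t\|+\operatorname{dist}(y,\Sigma)$. From $\varrho_l\le\|t\|$ and $\sum_l\varrho_l^2=(n-1)\|t\|^2$ we get $\frac1n\sum_l\varrho_l\ge\|t\|/2$. Using $f_{lj}\ge b_l$, (2.1), and $\operatorname{diam}\Sigma\le2p/\kappa$, we obtain

$$\Phi_j(x)\ge\frac{\Delta\kappa}{2}\ell(x)-\frac{\sigma K^2}{2},\qquad \|x-x^j\|\le\ell(x)+\frac{2p}\kappa. \tag{3.16}$$

Hence $F^j$ is coercive for large $n$.

By (3.15), any minimizer $x^*$ of $F^j$ satisfies $(1-\omega)\Phi_j(x^*)\le\delta\|x^*-x^j\|$. Together with (3.16), this bounds $\ell(x^*)$ independently of large $n$, and then gives $\Phi_j(x^*)=O(\delta)$. If $\sigma>0$, it follows that

$$\frac1n\sum_l\|\nabla E_\sigma f_{lj}(x^*)-ve_l\|^2\le\frac2\sigma\Phi_j(x^*)=O(\delta).$$

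The other objectives contribute at most $\omega K^2$ to the mean square of the gradient norms at $x^*$. That mean square is therefore at most $v^2+o(1)$.

*Step 4: the gaps.* Since $0<\lambda<\Delta$,

$$f_{lj}\ge b_l+\lambda\chi_{lj}=(v+\lambda)t_l+(\Delta-\lambda)(\kappa\varrho_l+D)+\lambda(p-\kappa y_j).$$

The right side is convex and $(v+\lambda+3\Delta\kappa)$-Lipschitz. Apply (2.1) to it and average over $l$ and $j$, using

$$\frac1n\sum_lt_l\ge-\frac{\|t\|}{\sqrt n},\qquad \frac1N\sum_jy_j\le\frac p{\kappa N}+\frac{\operatorname{dist}(y,\Sigma)}{\sqrt N}.$$

For large $n$ this gives

$$\frac1N\sum_j\Phi_j(x)\ge\Gamma+\frac{(\Delta-\lambda)\kappa}{4}\,\ell(x),\qquad\forall x\in X. \tag{3.17}$$

Finally, add the functions $q_i(w)$ of Lemma 2.3 to the objectives of each problem. This adds the same function of $w$ to $F_s$ in all $N$ problems, so their data still agree. Assertions (1) and (2) hold for large $n$ by Step 3. By (2.4) and (3.15),

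$$\operatorname{gap}_j(x,w)\ge(1-\omega)\Phi_j(x)-2\delta\|x-x^j\|.$$

By (3.16) and (3.17), for large $n$ the average of the right side over $j$ is at least $(1-\omega)\Gamma-4\delta p/\kappa$, whatever $x$ is. Assertion (3) follows from (3.13). □

We turn to infinite sets of parameters. A resolvent need not be differentiable in its parameter, but it becomes analytic after integration against a Gaussian. The polynomial Jacobian in the proof is the one that underlies the Steiner formula for convex functions (see [11]).

**Lemma 3.5.** (1) *Let $A_1,\dots,A_k$ be maximal monotone operators on $\mathbb R^d$ and let $c_1,\dots,c_k\in\mathbb R$. If the identity $\sum_ic_i(I+sA_i)^{-1}=0$ holds for a set of parameters $s$ with an accumulation point in $(0,\infty)$, then it holds for all $s>0$.*

(2) *Suppose that two problems in $\mathbb R^d$ have the same $Z_s$ for all $s$ in a bounded infinite set $R$. Then their weighted sums, extended by $+\infty$ outside the feasible sets, differ by a constant.*

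*Proof.* (1) For a maximal monotone $A$, put $u(z)=(I+A)^{-1}z$, $g(z)=z-u(z)$, and $\Lambda_s=u+sg$. By Lemma 2.1, $\Lambda_s$ is a Lipschitz bijection of $\mathbb R^d$ for $s>0$, and $(I+sA)^{-1}\circ\Lambda_s=u$. Expanding the square and using monotonicity gives

$$\|\Lambda_sz-\Lambda_sz'\|\ge\min\{1,s\}\,\|z-z'\|. \tag{3.18}$$

At any point where $u$ is differentiable, $\det(\nabla u+s\nabla g)$ is therefore nonzero for all $s>0$. It equals $1$ at $s=1$, so it is positive. For $a\in\mathbb R^d$, the change of variables $x=\Lambda_sz$ yields

$$\int(I+sA)^{-1}(x)\,e^{-\|x-a\|^2}dx=\int u\,e^{-\|u-a\|^2-2s\langle u-a,g\rangle-s^2\|g\|^2}\det(\nabla u+s\nabla g)\,dz. \tag{3.19}$$

The integrand on the right is entire in $s$. For $s=s_1+\mathrm is_2$ with $s_1>0$, the real part of the exponent is

$$-\|\Lambda_{s_1}z-a\|^2+s_2^2\|g(z)\|^2\le-\bigl(\min\{1,s_1\}^2-s_2^2\bigr)\|z\|^2+O(1+\|z\|),$$

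locally uniformly in $s$. The other factors are $O(1+\|z\|)$. Thus (3.19) extends holomorphically to the connected open set $\{|s_2|<\min\{1,s_1\}\}$, which contains $(0,\infty)$.

By the identity theorem, the Gaussian convolution of $\sum_ic_i(I+sA_i)^{-1}$ vanishes at every $a$ for every $s>0$. This convolution is injective on continuous functions of polynomial growth, because the Fourier transform of the Gaussian has no zeros. This proves (1).

(2) Denote the weighted sums by $F$ and $\tilde F$. The averaged resolvents agree along some sequence $s\downarrow0$. This is immediate if $R$ accumulates at $0$. Otherwise it follows from (1), applied to the subdifferentials of the extended objectives.

By (1.3), $F_s-\tilde F_s$ is a constant $c(s)$ along this sequence. Evaluation at a point where $F$ is finite shows that $c(s)$ has a limit in $[-\infty,\infty)$. Evaluation at a point where $\tilde F$ is finite excludes $-\infty$. Letting $s\downarrow0$ gives $F=\tilde F+\lim c(s)$. □

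These lemmas combine to give the main theorem.

**Theorem 3.6.** *Let $R\subset(0,\infty)$ be nonempty and bounded, and let $G,L,\zeta>0$.*

(1) *If $R$ is finite and $r=\min R$, then*
$$\operatorname{Err}(R,\mathcal L(G))=\frac{rG^2}{4},\qquad \operatorname{Err}(R,\mathcal S(L,\zeta))=\frac{Lr^2\zeta^2}{2}.$$
*Selecting any fixed point of $Z_r$ is an optimal method. The lower bounds also hold for the expected gap of randomized methods.*

(2) *If $R$ is infinite, some $R$-method selects a Pareto optimal point of every problem in either class.*

*Proof.* (1) The upper bounds follow from Lemma 3.1.

A method has the same output, or the same output distribution, on the $N$ problems of Lemma 3.4. On at least one of them its expected gap is therefore at least $rv\lambda-\sigma\lambda^2/2-\varepsilon$. For $\mathcal L(G)$, take $\sigma=0$ and $v=\lambda=(G-\varepsilon)/2$. For $\mathcal S(L,\zeta)$, take $\sigma=1/L$, $v=\zeta-\varepsilon$, and $\lambda=rLv$. The resulting lower bounds are

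$$\frac{r(G-\varepsilon)^2}{4}-\varepsilon\qquad\text{and}\qquad\frac{Lr^2(\zeta-\varepsilon)^2}{2}-\varepsilon.$$

Let $\varepsilon\downarrow0$.

(2) By Lemma 3.5(2), the data determine the set of minimizers of $F$. Select its element of least norm. □

*Remark 3.7.* (1) The dimension and the number of objectives in Lemma 3.4 depend on $R$ and $\varepsilon$. We do not determine the best gap in a fixed dimension, or for a fixed number of objectives when $|R|\ge2$.

(2) Theorem 3.6(2) is a uniqueness statement in finite dimensions. It asserts neither a rate nor stability under errors in the data.

(3) The lower bounds do not apply to splitting methods that evaluate the individual resolvents at different points, such as the one in [5].

## 4. Application

We now return to the iteration (1.4) and the problem with two objectives in [2, Section 4].

The proximal average $\bar h$ is convex and lower semicontinuous, with domain $C$ [3]. Corollary 3.6 of [2] states that, under its parameter conditions, (1.4) converges strongly to a common minimizer of the objectives whenever one exists. Applying it with every objective equal to $\bar h$ shows that (1.4) converges to a fixed point of $Z_r$ whenever there is one. Hence its limit attains both optimal guarantees in (1.5).

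However, the existence of a Pareto optimal point does not make this limit Pareto optimal.

**Example 4.1.** For $v,\kappa>0$, give equal weights to the two objectives

$$h_\pm(t,y)=\max\{\pm vt,\ \pm2vt+rv^2-\kappa y\},\qquad(t,y)\in\mathbb R^2. \tag{4.1}$$

At $(\mp rv,0)$ both affine pieces are active, so $(\pm v,0)$ is a subgradient there. Thus $J_r^{h_\pm}0=(\mp rv,0)$ and $Z_r0=0$. The iteration started at $0$ stays at $0$, where both objectives equal $rv^2$.

Both objectives vanish at $(0,rv^2/\kappa)$, which is Pareto optimal because $h_++h_-\ge0$. Hence $\operatorname{gap}(0)=rv^2$. The Lipschitz constant satisfies $G^2=4v^2+\kappa^2$, so the ratio of this gap to $rG^2/4$ tends to $1$ as $\kappa\downarrow0$.

With a single parameter, two objectives also suffice for the lower bound against all methods.

**Theorem 4.2.** *For $R=\{r\}$, the equalities (1.5) remain true when the classes are restricted to two equally weighted objectives, the dimension still being arbitrary.*

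*Proof.* Only the lower bounds need proof. For $\mathcal L(G)$, let $v=G/2$ and $\varphi(a)=va$. For $\mathcal S(L,\zeta)$, let $v=\zeta$ and $\varphi(a)=La^2/2$. In both cases the claimed value is $\varphi(rv)$.

For $\kappa>0$ and $N\ge4$, put

$$B=\Bigl\{(t,y)\in\mathbb R^N\times\mathbb R^N:\ |t_j|\le\kappa y_j\ \ \forall j,\quad \kappa\sum_jy_j\le rv\Bigr\},\qquad h=\varphi(\operatorname{dist}(\cdot,B)).$$

As before, $e_j$ is the unit vector of the coordinate $t_j$. Problem $j$ has the objectives

$$h_\pm^j(x)=h(x\pm rve_j)\pm vt_j. \tag{4.2}$$

By (2.2), $F_r=E_rh-rv^2/2$ for every $j$. A method therefore returns the same point $x=(t,y)$ on all $N$ problems.

The mean of $h_+^j$ and $h_-^j$ is nonnegative and coercive. Both objectives vanish at the point whose only nonzero coordinate is $y_j=rv/\kappa$. In the first case they are $G$-Lipschitz. In the second, their gradients are $L$-Lipschitz and equal $\pm ve_j$ at every minimizer of the mean. So each problem lies in the required class, and $\operatorname{gap}_j(x)\ge\min_\pm h_\pm^j(x)$.

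Choose $j$ with $t_j^2+y_j^2\le\|x\|^2/N$. The function $|t_j|-\kappa y_j$ is $(1+\kappa)$-Lipschitz and nonpositive on $B$. Also, $B$ lies in the ball of radius $rv(1+1/\kappa)$ about $0$. Hence

$$\operatorname{gap}_j(x)\ge\varphi\Bigl(\max\Bigl\{0,\ \frac{rv}{1+\kappa}-\frac{\|x\|}{\sqrt N},\ \|x\|-rv\Bigl(2+\frac1\kappa\Bigr)\Bigr\}\Bigr)-\frac{v\|x\|}{\sqrt N}. \tag{4.3}$$

Outside a ball whose radius does not depend on $N\ge4$, the right side exceeds $\varphi(rv)$. Inside that ball it is at least $\varphi(rv/(1+\kappa))-o(1)$, uniformly as $N\to\infty$. Let $N\to\infty$ and then $\kappa\downarrow0$. □

## References

[1] H. Tanabe, E. H. Fukuda, and N. Yamashita, "New merit functions for multiobjective optimization and their properties," *Optimization*, vol. 73, 2024.

[2] S. Wang, Y. J. Cho, and X. Qin, "A new iterative method for solving equilibrium problems and fixed point problems for infinite family of nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2010, Article ID 165098, 2010.

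[3] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, "The proximal average: basic theory," *SIAM Journal on Optimization*, vol. 19, no. 2, pp. 766–785, 2008.

[4] Y. Yu, "Better approximation and faster algorithm using the proximal average," in *Advances in Neural Information Processing Systems*, vol. 26, 2013.

[5] R. Pathak and M. J. Wainwright, "FedSplit: an algorithmic framework for fast federated optimization," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[6] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," in *Proceedings of AISTATS*, 2021.

[7] F. Bach, "On the effectiveness of Richardson extrapolation in data science," *SIAM Journal on Mathematics of Data Science*, vol. 3, no. 4, pp. 1251–1277, 2021.

[8] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation," in *Proceedings of AISTATS*, 2025.

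[9] K. T. Smith, D. C. Solmon, and S. L. Wagner, "Practical and mathematical aspects of the problem of reconstructing objects from radiographs," *Bulletin of the American Mathematical Society*, vol. 83, no. 6, pp. 1227–1270, 1977.

[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[11] A. Colesanti, M. Ludwig, and F. Mussnig, "Hessian valuations," *Indiana University Mathematics Journal*, vol. 69, no. 4, pp. 1275–1315, 2020.

[12] G. G. Lorentz, "A problem of plane measure," *American Journal of Mathematics*, vol. 71, pp. 417–426, 1949.

[13] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.
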